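\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
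\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Final State Observability from Averaged Dissipation with applications to Dispersive Semigroups and one-sided L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallaun, Meichsner and Seifert derived final state observability in Banach spaces from an uncertainty principle with cost $\e^{f(\lambda)}$ and a dissipation estimate whose rate satisfies an integrability condition. We extend their theorem by asking for dissipation only of suitable time averages of the semigroup, so that oscillation can do the work of decay. If the generator satisfies matching Bernstein and Jackson inequalities, the integrability and monotonicity conditions are needed only for the rate in these inequalities. Dissipation is then required at a single time, with an exponent that is a fixed multiple of $f$, and the observability constant is explicit. For contraction semigroups $\e^{-t\psi(\Lambda)}$ with $\Lambda\ge0$ self-adjoint, $\psi$ continuous and $|\psi|/f$ positive and non-decreasing, we determine the exact threshold time beyond which the uncertainty principle implies observability. We apply the results to weakly damped Schr\"odinger and plate equations and to a class of one-sided L\'evy processes.
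\end{abstract}

\section{Introduction}

Consider a $C_0$-semigroup $(S(t))_{t\ge0}$ with generator $A$ on a Banach space $X$, observed through a bounded operator $C$ with values in a Banach space $Y$:
\[
 \dot x(t)=Ax(t),\qquad y(t)=Cx(t)\qquad(t\in(0,T]).
\]
The system satisfies a \emph{final state observability estimate} in time $T$ if, for some $\Cobs\ge0$,
\begin{equation}\label{OBS}\tag{OBS}
 \forall x\in X:\quad \|S(T)x\|_X\le \Cobs\int_0^T\|CS(t)x\|_Y\,\drm t .
\end{equation}
The versions with an $L_r$-norm in time follow from this one by H\"older's inequality. For dual semigroups, such estimates express cost-uniform approximate null-controllability; see \cite{Vie05,GST20}.

The strategy of Lebeau and Robbiano \cite{LR95}, in the abstract form of \cite{Mil10,TT11,DM12,NTTV20,GST20}, obtains \eqref{OBS} from two properties of a family $(P_\lambda)_{\lambda>0}$ in $\cL(X)$. These are an \emph{uncertainty principle}
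\begin{equation}\label{UP}\tag{UP}
 \forall x\in X:\quad \|P_\lambda x\|_X\le C_1\e^{f(\lambda)}\|CP_\lambda x\|_Y
\end{equation}
and a \emph{dissipation estimate}
\begin{equation}\label{DISS}\tag{DISS}
 \forall t\in(0,T]:\quad \|(\id-P_\lambda)S(t)\|\le C_2\e^{-g(\lambda)h(t)} .
\end{equation}
Throughout the paper, $f$ and $h$ are increasing bijections of $(0,\infty)$, $C_1>0$ and $C_2\ge1$. Gallaun, Meichsner and Seifert \cite[Theorem 2.1]{GMS22} proved \eqref{OBS}, with an explicit constant, if $g/f$ is non-decreasing and the rates satisfy an integrability condition. For $h(t)=t$ this condition reads
\begin{equation}\label{INT}\tag{INT}
 \int^\infty\frac{\drm\lambda}{g(f^{-1}(\lambda))}<\infty .
\end{equation}
For $f(\lambda)=\lambda$ it rules out $g(\lambda)=\lambda$ and $g(\lambda)=\lambda\ln(1+\lambda)$.

In this paper we go beyond \eqref{INT}. If $A$ has a symbol $-\psi$, then \eqref{DISS} sees only $\re\psi$. However, a mode with large $|\im\psi|$ also becomes small once it is averaged in time. We therefore run the iteration with averages $\int S(t)\,\kappa(\drm t)$ in place of $S(t)$. The resulting criterion, Theorem~\ref{thm:avg}, contains \cite[Theorem 2.1]{GMS22} as the case of Dirac measures, with a smaller constant.

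Our main result, Theorem~\ref{thm:main}, constructs the averages whenever the generator satisfies \emph{Bernstein and Jackson inequalities} with a rate $G$ and a constant $\theta\ge1$:
\begin{equation}\label{BJ}\tag{BJ}
\begin{aligned}
 \forall m\in\N_0,\ x\in X:&\quad \|A^mP_\lambda x\|_X\le C_2\,(\theta G(\lambda))^m\|x\|_X,\\
 \forall m\in\N_0,\ x\in\dom(A^m):&\quad \|(\id-P_\lambda)x\|_X\le C_2\,G(\lambda)^{-m}\|A^mx\|_X .
\end{aligned}
\end{equation}
The first line includes the requirement $P_\lambda X\subseteq\dom(A^m)$. One should think of $G$ as $|\psi|$. If $G/f$ is non-decreasing and \eqref{INT} holds \emph{for $G$ instead of $g$}, we obtain, for any $\theta'>\theta$ and $T_0>0$,
\[
 \eqref{UP}+\eqref{BJ}+\Bigl[\|(\id-P_\lambda)S(T_0)\|=O(\e^{-\theta'f(\lambda)})\Bigr]\implies\eqref{OBS}\text{ for all }T>T_0 .
\]
Thus no integrability or monotonicity is asked of the decay rate, and the critical case in which $g$ is a multiple of $f$ is included.

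This is sharp. Let $S(t)=\e^{-t\psi(\Lambda)}$, where $\Lambda\ge0$ is self-adjoint with spectral projections $P_\lambda$. Let $\psi$ be continuous with $\re\psi\ge0$, and let $|\psi|/f$ be positive and non-decreasing. We show that \eqref{UP} implies \eqref{OBS} if $T>T_*$, and does not imply it if $T<T_*$, where
\begin{equation}\label{eq:Tstar}
 T_*:=\begin{cases}\displaystyle\limsup_{\lambda\to\infty}\frac{f(\lambda)}{\re\psi(\lambda)}&\text{if }\displaystyle\int^\infty\frac{\drm\lambda}{|\psi(f^{-1}(\lambda))|}<\infty,\\[2ex] \infty&\text{otherwise,}\end{cases}
\end{equation}
with $f(\lambda)/0:=\infty$. We make no claim for $T=T_*$.

Section~\ref{sec:criteria} contains the abstract results, their relation to earlier work, and examples, among them damped Schr\"odinger and plate equations. In Section~\ref{sec:normal} we prove that \eqref{eq:Tstar} is the exact threshold. In Section~\ref{sec:levy} we treat L\'evy semigroups with one-sided jumps on $L_p(\R)$, $1<p<\infty$, for which the integrability condition can be placed on the Laplace exponent.

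\section{Averaged Dissipation Criteria for Final State Observability}\label{sec:criteria}

For a finite signed Borel measure $\kappa$ with compact support in $[0,\infty)$, we denote its total variation by $\|\kappa\|$ and put
\[
 S(\kappa)x:=\int S(t)x\,\kappa(\drm t)\qquad(x\in X).
\]
This makes sense if the semigroup is strongly continuous, and for any semigroup if $\kappa$ has finite support. We have $S(\delta_s)=S(s)$ and $S(\kappa*\kappa')=S(\kappa)S(\kappa')$. Functions in $L_1(\R)$ are identified with measures. From now on we omit the indices of the norms in $X$ and $Y$.

Both of the following theorems estimate $VS(T)x$ for an operator $V$ commuting with the semigroup. The choice $V=S(T_0)$, $T_0\ge0$, gives \eqref{OBS} in time $T+T_0$.

\begin{theorem}\label{thm:avg}
Let $X,Y$ be Banach spaces, $C\in\cL(X,Y)$, $T>0$ and $M\ge1$. Let $(S(t))_{t\ge0}$ be a semigroup on $X$ such that $\|S(t)\|\le M$ on $[0,T]$ and $t\mapsto\|CS(t)x\|$ is measurable for each $x\in X$. Let $V\in\cL(X)$ commute with the semigroup.

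For $k\in\N_0$ let $Q_k\in\cL(X)$, $U_k>0$, $0<W_k\le W_{k+1}$, $0\le s_k\le\tau_k$, and let $\kappa_k$ be a finite signed measure on $[0,\tau_k]$, with finite support if the semigroup is not strongly continuous. Assume that $\tau:=\sum_k\tau_k<T$, that
\begin{gather}
 \|Q_kx\|\le U_k\|CQ_kx\|,\qquad U_k\|\kappa_k*\dots*\kappa_N\|\le W_k,\label{eq:a1}\\
 (1+U_k\|C\|)\,\|(\id-Q_k)S(\kappa_k)\|\le\frac{W_k}{2W_{k+1}}\label{eq:a2}
\end{gather}
for all $N\ge k\ge0$ and $x\in X$, and that
\begin{equation}\label{eq:a3}
 \Sigma:=\sum_{k=0}^\infty W_{k+1}\|(S(s_k)-S(\kappa_k))V\|<\infty .
\end{equation}
Then
\[
 \forall x\in X:\quad\|VS(T)x\|\le\frac{2M(W_0\|V\|+\Sigma)}{T-\tau}\int_0^T\|CS(t)x\|\,\drm t .
\]
\end{theorem}

Condition \eqref{eq:a2} is the averaged dissipation estimate. Condition \eqref{eq:a3} says that, on the range of $V$, averaging is close to a delay by $s_k$. It is void for $\kappa_k=\delta_{s_k}$. In the next theorem the measures no longer appear.

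\begin{theorem}\label{thm:main}
Let $X,Y$ be Banach spaces, $C\in\cL(X,Y)$, $(P_\lambda)_{\lambda>0}$ in $\cL(X)$ and $T>0$. Let $A$ generate a $C_0$-semigroup on $X$ with $\|S(t)\|\le M$ on $[0,T]$, where $M\ge1$. Let $G\colon(0,\infty)\to(0,\infty)$ be such that $G/f$ is non-decreasing, let $\theta\ge1$ and $\epsilon\in(0,1]$, and let $\lambda_T\ge0$ satisfy
\begin{equation}\label{eq:intG}
 \int_{\lambda_T}^\infty\frac{\drm\lambda}{G(f^{-1}(\lambda))}\le\frac{\epsilon^3T}{3000}.
\end{equation}
Assume \eqref{UP} and \eqref{BJ} for all $\lambda$ in $I:=\{\lambda>0:\theta f(\lambda)\ge\lambda_T\}$. Let $V\in\cL(X)$ commute with the semigroup and satisfy
\[
 \Gamma(V):=\sup_{\lambda\in I}\e^{\theta(1+\epsilon)^3f(\lambda)}\|(\id-P_\lambda)V\|<\infty .
\]
Then
\begin{equation}\label{eq:main}
 \forall x\in X:\quad\|VS(T)x\|\le\frac{C_3}{T}\bigl(\e^{3\lambda_T}\|V\|+\Gamma(V)\bigr)\int_0^T\|CS(t)x\|\,\drm t,
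\end{equation}
where $C_3=10^{13}\epsilon^{-8}MC_1K^3$ and $K=MC_2(1+C_1\|C\|)$.
\end{theorem}

\begin{corollary}\label{cor:obs}
Let $A$ generate a $C_0$-semigroup, and assume \eqref{UP} and \eqref{BJ} for all large $\lambda$. Suppose that $G/f$ is positive and non-decreasing and that $1/(G\circ f^{-1})$ is integrable at $\infty$. If there are $T_0>0$ and $\theta'>\theta$ with
\[
 \|(\id-P_\lambda)S(T_0)\|=O\bigl(\e^{-\theta'f(\lambda)}\bigr)\qquad(\lambda\to\infty),
\]
then \eqref{OBS} holds for every $T>T_0$. It suffices to observe on $(0,T-T_0)$.
\end{corollary}

\begin{proof}
Choose $\epsilon\in(0,1]$ with $\theta(1+\epsilon)^3\le\theta'$. Apply Theorem~\ref{thm:main} with $V=S(T_0)$, with $T-T_0$ in place of $T$, and with $\lambda_{T-T_0}$ sufficiently large.
\end{proof}

We postpone the proofs of the two theorems to the end of the section, and first compare them with the literature and give examples.

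\begin{remark}\label{rem:GMS}
In \cite[Theorem 2.1]{GMS22} it is assumed that, for some $\omega\in\R$, the semigroup $\e^{-\omega t}S(t)$ is bounded by $M$ and satisfies \eqref{DISS}. The other assumptions are \eqref{UP}, measurability as in Theorem~\ref{thm:avg}, that $g/f$ is non-decreasing, and that
\[
 \int_{\lambda_T}^\infty h^{-1}\Bigl(\frac{4\lambda}{g(f^{-1}(\lambda))}\Bigr)\frac{\drm\lambda}{\lambda}\le\frac{\ln2}{4}\min\{1,T\}.
\]
The conclusion is \eqref{OBS} with $\Cobs$ of order $T^{-1}\e^{6\lambda_T+\omega_+T}$, where $\omega_+=\max\{\omega,0\}$.

To recover this, put $K_0:=C_2(1+C_1\|C\|)$ and $\lambda_k:=2^k\max\{2\lambda_T,\frac12\ln(2K_0)\}$. We apply Theorem~\ref{thm:avg} to $\e^{-\omega t}S(t)$ with $V=\id$ and
\[
 Q_k=P_{f^{-1}(\lambda_k)},\quad U_k=W_k=C_1\e^{\lambda_k},\quad s_k=\tau_k=h^{-1}\Bigl(\frac{4\lambda_k}{g(f^{-1}(\lambda_k))}\Bigr),\quad\kappa_k=\delta_{s_k}.
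\]
Comparing $\tau_k$ with the integral over $[\lambda_k/2,\lambda_k]$ gives $\tau\le T/4$. The left-hand side of \eqref{eq:a2} is at most $K_0\e^{-3\lambda_k}\le\frac12\e^{-\lambda_k}$, as required, and $\Sigma=0$. Hence \eqref{OBS} holds with
\[
 \Cobs\le\frac{8MC_1}{3T}\max\bigl\{\e^{2\lambda_T},\sqrt{2K_0}\bigr\}\,\e^{\omega_+T}.
\]
\end{remark}

\begin{remark}
General rates were treated in Hilbert spaces by Duyckaerts and Miller \cite[Section 6]{DM12}. After \cite{GMS22}, the method with polynomial rates was extended to evolution families and measurable time sets \cite{BGST22,GS23} and to bi-continuous semigroups \cite{KS22}. Non-polynomial rates for self-adjoint semigroups occur in \cite{HWW24,Xie26}, and \cite{Mar26} is a recent exposition. In these versions of the method the high frequencies are removed by their decay alone.

The tools we add have a history of their own. Localization in the frequency dual to time is central in quantitative unique continuation for wave and Schr\"odinger equations \cite{LL19}. Observability estimates with exponential weights for waves go back to \cite{Leb92}. Infinite convolutions with summable support lengths are the classical way to construct non-quasianalytic functions, and \eqref{eq:intG} corresponds to Ingham's condition \cite{Ing34}. In one space dimension, the moment method also profits from the imaginary parts of the eigenvalues; see, e.g., \cite{AEI24}. It relies on information about the spacing of a discrete spectrum, which Theorem~\ref{thm:main} does not need.
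\end{remark}

\begin{example}[Polynomial rates]\label{ex:poly}
Let $f(\lambda)=c_1\lambda^{\gamma_1}$, $g(\lambda)=c_2\lambda^{\gamma_2}$ and $h(t)=t$. Assume \eqref{UP}, \eqref{DISS} and \eqref{BJ} for all $\lambda>0$, with $\theta=1$, $G/f$ non-decreasing and $G(\lambda)\ge c_3\lambda^\gamma$. Here $c_1,c_2,c_3>0$ and $\gamma>\gamma_2\ge\gamma_1>0$.

If $\gamma_2=\gamma_1$, then \eqref{INT} fails, but Corollary~\ref{cor:obs} gives \eqref{OBS} for $T>c_1/c_2$.

If $\gamma_2>\gamma_1$, put $\Phi(T):=\sup_{\lambda>0}(f(\lambda)-Tg(\lambda))$, which is a multiple of $T^{-\gamma_1/(\gamma_2-\gamma_1)}$. Let $q=1+\epsilon$ and $T_0=T/q$, and use \eqref{eq:main} in time $T-T_0$ with $V=S(T_0)$. Then $\Gamma(V)\le C_2\exp(q^3\Phi(T/q^4))$, and we may take $\lambda_{T-T_0}=O(T^{-\gamma_1/(\gamma-\gamma_1)})=o(\Phi(T))$ as $T\to0$. Since $\epsilon$ is arbitrary, the best constant in \eqref{OBS} satisfies
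\[
 \ln\Cobs\le(1+o(1))\,\Phi(T)\qquad(T\to0).
\]
Even the leading constant is optimal. On $L_2(0,\infty)$, let $A$, $C$ and $P_\lambda$ be the multiplications by $-g(\xi)-\ii\xi^\gamma$, $\e^{-f(\xi)}$ and $\one_{(0,\lambda]}(\xi)$. This system satisfies the assumptions, and $\|CS(t)x\|\le\|Cx\|$ forces $\Cobs\ge T^{-1}\e^{\Phi(T)}$.
\end{example}

For the next two examples, let $\Omega\subseteq\R^d$ be a smooth bounded domain, let $E\subseteq\Omega$ be open and non-empty, and put $\Lambda:=\sqrt{-\Delta}$ for the Dirichlet Laplacian $\Delta$. By \cite[Theorem 3]{LZ98} or \cite[Theorem 14.6]{JL99}, there is $c>0$ such that $P_\lambda=\one_{[0,\lambda]}(\Lambda)$ and the restriction $C\colon L_2(\Omega)\to L_2(E)$ satisfy \eqref{UP} with $f(\lambda)=c\lambda$.

\begin{example}[Damped Schr\"odinger equations]\label{ex:schr}
Let $A=\ii\Delta-g(\Lambda)$, where $g(\lambda)/\lambda$ is non-negative and non-decreasing with limit $\ell\in[0,\infty]$. By the spectral theorem, \eqref{BJ} holds with $G(\lambda)=|g(\lambda)+\ii\lambda^2|$ and $\theta=C_2=1$, and \eqref{DISS} holds with $h(t)=t$. So, if $\ell>0$, we have \eqref{OBS} for all $T>c/\ell$.

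In particular, every $T>0$ is allowed if $g(\lambda)/\lambda$ tends to $\infty$, however slowly. For $\ii\Delta-\sqrt{-\Delta}$ we obtain \eqref{OBS} for $T>c$. Some waiting time is necessary here whenever a sequence of normalized eigenfunctions is exponentially small on $E$ in terms of the frequency. For comparison, the half heat equation on the circle, which has no dispersive term, is not observable from the complement of an interval in any time \cite{Koe17}.

Theorem~\ref{thm:main} also gives information without any damping. Taking $g=0$ and $V=P_\lambda$, we find for all $T>0$ and $c'>c$ a constant $C'$ such that
\[
 \forall\lambda>0,\ x\in L_2(\Omega):\quad\|P_\lambda x\|\le C'\e^{c'\lambda}\int_0^T\|\e^{\ii t\Delta}x\|_{L_2(E)}\,\drm t .
\]
There is no remainder term involving the high frequencies of $x$.
\end{example}

\begin{example}[Damped plates]
Let $\beta>0$ and consider the hinged plate equation
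\[
 \ddot u+\Delta^2u+2\beta(-\Delta)^{1/2}\dot u=0 .
\]
The exponent $\frac12$ is the lower endpoint of the open range of damping exponents treated by Miller \cite{Mil06}. For the state $(\Lambda^2u,\dot u)\in L_2(\Omega)^2$ the generator is $a(\Lambda)$, where
\[
 a(\lambda)=\begin{pmatrix}0&\lambda^2\\-\lambda^2&-2\beta\lambda\end{pmatrix}.
\]
The singular values of $a(\lambda)$ differ from $\lambda^2$ by at most $2\beta\lambda$. Hence, for any $\theta>1$, \eqref{BJ} holds for large $\lambda$ with $G(\lambda)=\lambda^2/\sqrt\theta$. For $\lambda>\beta$ the eigenvalues of $a(\lambda)$ have real part $-\beta\lambda$, and $\lambda^{-2}a(\lambda)$ tends to a normal matrix with distinct eigenvalues. Thus $\|\e^{ta(\lambda)}\|\le2\e^{-\beta\lambda t}$ for large $\lambda$ and all $t\ge0$. Every $a(\lambda)$ has its eigenvalues in the open left half-plane, so the semigroup is exponentially stable.

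The observation $(u|_E,\dot u|_E)$ satisfies \eqref{UP} with $f(\lambda)=c'\lambda$ for any $c'>c$. Corollary~\ref{cor:obs} gives \eqref{OBS} for this observation and all $T>c/\beta$. Now apply this estimate to the solution $u(t+\delta)-u(t)=\int_t^{t+\delta}\dot u(r)\,\drm r$ with small $\delta>0$. Since $S(\delta)-\id$ is invertible, \eqref{OBS} holds for all $T>c/\beta$ with the observation $\dot u|_E$ alone.
\end{example}

We turn to the proofs. The first inequality below is the usual starting point of the method, as in \cite{GST20,GMS22}. We iterate it along convolutions of the $\kappa_k$, and remove the averages afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Fix $x\in X$ and $N\in\N$. Put $d:=T-\tau$, $J:=\int_0^T\|CS(t)x\|\,\drm t$, $\nu_k:=\kappa_k*\dots*\kappa_N$ for $k\le N$, and $\nu_{N+1}:=\delta_0$. All $\nu_k$ are supported in $[0,\tau]$.

\textit{Step 1. Observation of the averages.} For $z\in X$, the first inequality in \eqref{eq:a1} gives
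\[
 \|z\|\le U_k\|CQ_kz\|+\|(\id-Q_k)z\|\le U_k\|Cz\|+(1+U_k\|C\|)\|(\id-Q_k)z\| .
\]
For $t\in[0,d]$ define
\[
 n_k(t):=\frac{1}{W_k}\|S(\nu_k)S(t)x\|,\qquad y_k(t):=\frac{U_k}{W_k}\|CS(t)S(\nu_k)x\| .
\]
Let $k\le N$. The function $y_k$ is measurable, and by Fubini's theorem and \eqref{eq:a1},
\begin{equation}\label{eq:y}
 \int_0^dy_k(t)\,\drm t\le\frac{U_k}{W_k}\int\!\!\int_0^d\|CS(t+r)x\|\,\drm t\,|\nu_k|(\drm r)\le J .
\end{equation}
Taking $z=S(\kappa_k)S(\nu_{k+1})S(t)x$ above and using \eqref{eq:a2}, we get $n_k\le y_k+\frac12n_{k+1}$. As $n_{N+1}\le M\|x\|/W_0$, it follows that
\begin{equation}\label{eq:n}
 n_k(t)\le\sum_{l=k}^N2^{k-l}y_l(t)+2^{k-N-1}\frac{M\|x\|}{W_0}\qquad(0\le k\le N+1).
\end{equation}

\textit{Step 2. Removal of the averages.} Let $\sigma_k:=\sum_{l<k}s_l$, so that $\sigma_k\le\tau$. Summing the differences of consecutive operators $S(\sigma_k)S(\nu_k)$ yields
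\[
 S(\sigma_{N+1})=S(\nu_0)+\sum_{k=0}^NS(\sigma_k)\bigl(S(s_k)-S(\kappa_k)\bigr)S(\nu_{k+1}).
\]
Multiply this identity by $VS(T-t-\sigma_{N+1})$ and apply it to $S(t)x$. All factors commute, and $T-t-\sigma_{N+1}+\sigma_k\in[0,T]$. Therefore
\[
 \|VS(T)x\|\le M\sum_{k=0}^{N+1}b_kn_k(t)\qquad(t\in[0,d]),
\]
where $b_0:=W_0\|V\|$ and $b_{k+1}:=W_{k+1}\|(S(s_k)-S(\kappa_k))V\|$. We insert \eqref{eq:n}, then integrate over $[0,d]$ and use \eqref{eq:y}. This gives
\[
 d\,\|VS(T)x\|\le2M\bigl(W_0\|V\|+\Sigma\bigr)J+\frac{dM^2\|x\|}{W_0}\sum_{k=0}^{N+1}2^{k-N-1}b_k .
\]
The sequence $(b_k)$ is summable and independent of $N$. By dominated convergence, the last sum tends to $0$ as $N\to\infty$.
\end{proof}

For Theorem~\ref{thm:main} we need an average which reproduces time frequencies below $R$ and suppresses those above $(1+\epsilon)R$, both up to exponentially small errors. A windowed sinc kernel does this.

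\begin{lemma}\label{lem:filter}
Let $\epsilon\in(0,1]$, $R>0$, $m\in\N$ with $m\ge2$, $s:=\frac{2\pi(m+1)}{\epsilon R}$ and $L\ge\frac{6(m+1)}{\epsilon}$. Then there is a real-valued $\kappa\in C^m(\R)$, supported in $[0,2s]$, with the following properties.
\begin{enumerate}[(a)]
\item $\|\kappa^{(j)}\|_{L_1}\le L\,((1+\epsilon)R)^j\e^{-\epsilon j/8}$ for $0\le j\le m$.
\item Let $Z$ be a Banach space, $2\le l\le m$, and $u\in C^l([0,2s];Z)$ with $\|u^{(j)}\|_\infty\le DR^j$ for $0\le j\le l$. Then
\[
 \Bigl\|u(s)-\int_0^{2s}\kappa(t)u(t)\,\drm t\Bigr\|_Z\le LD\,\e^{-\epsilon l/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b:=\epsilon R/4$ and $\rho:=R+2b$. Then
\begin{equation}\label{eq:ratios}
 \frac{2s\rho}{\pi}\le L,\qquad\frac{\rho+b}{(1+\epsilon)R}=1-\frac{\epsilon}{4+4\epsilon}\le\e^{-\epsilon/8},\qquad\frac{R+b}{\rho}=1-\frac{\epsilon}{4+2\epsilon}\le\e^{-\epsilon/8}.
\end{equation}
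Define $\kappa(t):=\phi(t-s)\chi(t-s)$, where
\[
 \phi(t):=\frac1{2\pi}\int_{-\rho}^\rho\e^{-\ii\xi t}\,\drm\xi=\frac{\sin(\rho t)}{\pi t},\qquad\chi(t):=\one_{[-s,s]}(t)\cos^{m+1}\Bigl(\frac{bt}{m+1}\Bigr).
\]
The cosine vanishes at $t=\pm s$, so $\chi\in C^m(\R)$. On $[-s,s]$ the function $\chi$ is a convex combination of exponentials $\e^{\ii\xi t}$ with $|\xi|\le b$. Hence $|\chi^{(j)}|\le b^j$ for $j\le m$. Moreover, $|\phi^{(j)}|\le\rho^{j+1}/\pi$. The Leibniz rule gives $\|\kappa^{(j)}\|_{L_1}\le\frac{2s\rho}{\pi}(\rho+b)^j$, and (a) follows from \eqref{eq:ratios}.

For (b), after applying a functional of norm one, we may assume that $u$ is scalar. Let $v(t):=\chi(t)u(s+t)$, extended by zero. Then $v\in C^l(\R)$, $v(0)=u(s)$ and $\|v^{(l)}\|_{L_1}\le2sD(R+b)^l$. Thus $\hat v(\xi):=\int\e^{-\ii\xi t}v(t)\,\drm t$ satisfies $|\hat v(\xi)|\le2sD(R+b)^l|\xi|^{-l}$. Since $\int\kappa u=\int\phi v=\frac1{2\pi}\int_{-\rho}^\rho\hat v$, Fourier inversion gives
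\[
 \Bigl|u(s)-\int\kappa u\Bigr|\le\frac1{2\pi}\int_{|\xi|>\rho}|\hat v(\xi)|\,\drm\xi\le\frac{2s\rho}{\pi(l-1)}\,D\Bigl(\frac{R+b}{\rho}\Bigr)^l .
\]
Now use \eqref{eq:ratios} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Passing to $P_{f^{-1}(\lambda)}$ and $G\circ f^{-1}$, we may assume $f(\lambda)=\lambda$. Then
\begin{equation}\label{eq:Gmon}
 G(a\lambda)\ge aG(\lambda)\qquad(a\ge1,\ \lambda>0).
\end{equation}
We verify the assumptions of Theorem~\ref{thm:avg}.

\textit{Step 1. Choice of the averages.} Put $q:=1+\epsilon$ and $\lambda_0:=\max\{2\lambda_T,2\ln(1000K/\epsilon^2)\}$, so that $\lambda_0\ge13$. For $k\in\N_0$ let
\[
 \lambda_k:=q^k\lambda_0,\qquad R_k:=\frac{G(\lambda_k)}{q},\qquad m_k:=\Bigl\lceil\frac{40\lambda_k}{\epsilon}\Bigr\rceil,\qquad L_k:=\frac{250\lambda_k}{\epsilon^2}.
\]
We have $m_k+1\le41\lambda_k/\epsilon$, so Lemma~\ref{lem:filter} applies to $R_k,m_k,L_k$. It provides $s_k$ and $\kappa_k$, and we set $\tau_k:=2s_k$. Using $\lambda_k\le\e^{\lambda_k/2}$ and $\lambda_k\ge\lambda_0+k\epsilon$, we record that
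\begin{equation}\label{eq:basic}
 \e^{-\epsilon m_k/8}\le\e^{-5\lambda_k},\qquad4KL_k\le\e^{\lambda_k},\qquad\sum_{k=0}^\infty\e^{-\lambda_k}\le\frac{2\e^{-\lambda_0}}{\epsilon}\le1 .
\end{equation}
Since $\lambda/G(\lambda)$ is non-increasing and $\ln q\ge\epsilon\ln2$, we have
\[
 \tau_k=\frac{4\pi q(m_k+1)}{\epsilon G(\lambda_k)}\le\frac{328\pi}{\epsilon^2}\,\frac{\lambda_k}{G(\lambda_k)}\le\frac{1500}{\epsilon^3}\int_{\lambda_k/q}^{\lambda_k}\frac{\drm\lambda}{G(\lambda)} .
\]
As $\lambda_0/q\ge\lambda_T$, condition \eqref{eq:intG} yields $\tau\le T/2$.

\textit{Step 2. Bound for the convolutions.} The product of the norms $\|\kappa_k\|$ is too large to be of use. Instead we show that $\kappa_{k+1}$ acts on $\kappa_k$ almost as a delay. Let $u(t):=\kappa_k(\cdot-t)\in L_1(\R)$. By Lemma~\ref{lem:filter}(a) and \eqref{eq:Gmon},
\[
 \|u^{(j)}\|_\infty\le L_kG(\lambda_k)^j\le L_kR_{k+1}^j\qquad(0\le j\le m_k).
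\]
Apply Lemma~\ref{lem:filter}(b) for $\kappa_{k+1}$ with $l=m_k\le m_{k+1}$. Together with \eqref{eq:basic} this gives
\[
 \eta_k:=\|\kappa_k*\kappa_{k+1}-\kappa_k*\delta_{s_{k+1}}\|\le L_kL_{k+1}\e^{-5\lambda_k}\le\tfrac18\e^{-\lambda_k}.
\]
Fix $k$, and put $a_{k-1}:=1$ and $a_N:=\|\kappa_k*\dots*\kappa_N\|$ for $N\ge k$. Translations preserve the norm, so $a_{N+1}\le a_N+\eta_Na_{N-1}$ for $N\ge k$. Since $a_{k-1},a_k\le L_k$, induction shows
\[
 a_N\le L_k\prod_{l=k}^{N-1}(1+\eta_l)\le\e^{1/8}L_k\le2L_k .
\]
Thus \eqref{eq:a1} holds with $Q_k:=P_{\lambda_k}$, $U_k:=C_1\e^{\lambda_k}$ and $W_k:=2L_kU_k$.

\textit{Step 3. Averaged dissipation.} Integration by parts shows that $S(\kappa_k)$ maps $X$ into $\dom(A^{m_k})$, and that $A^{m_k}S(\kappa_k)=(-1)^{m_k}S(\kappa_k^{(m_k)})$. The second line of \eqref{BJ} and Lemma~\ref{lem:filter}(a) give $\|(\id-Q_k)S(\kappa_k)\|\le MC_2L_k\e^{-5\lambda_k}$. Hence
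\[
 (1+U_k\|C\|)\|(\id-Q_k)S(\kappa_k)\|\le KL_k\e^{-4\lambda_k}\le\tfrac14\e^{-\lambda_k}\le\frac{\e^{-\epsilon\lambda_k}}{2q}=\frac{W_k}{2W_{k+1}},
\]
which is \eqref{eq:a2}.

\textit{Step 4. Bound for $\Sigma$.} Let $\lambda_k':=\lambda_k/(q\theta)\in I$. By \eqref{eq:Gmon} we have $\theta G(\lambda_k')\le R_k$. The first line of \eqref{BJ} therefore allows us to apply Lemma~\ref{lem:filter}(b) to $u(t)=S(t)P_{\lambda_k'}x$, with $l=m_k$ and $D=MC_2\|x\|$. This gives
\[
 \|(S(s_k)-S(\kappa_k))P_{\lambda_k'}\|\le KL_k\e^{-5\lambda_k}.
\]
We also have
\[
 \|S(s_k)-S(\kappa_k)\|\le2ML_k,\qquad\|(\id-P_{\lambda_k'})V\|\le\Gamma(V)\e^{-q^2\lambda_k},\qquad W_{k+1}\le4C_1L_k\e^{q\lambda_k}.
\]
Writing $V=P_{\lambda_k'}V+(\id-P_{\lambda_k'})V$, we obtain
\[
 \Sigma\le4C_1K\|V\|\sum_{k=0}^\infty L_k^2\e^{-3\lambda_k}+8MC_1\Gamma(V)\sum_{k=0}^\infty L_k^2\e^{-\epsilon\lambda_k}.
\]
The first term is at most $C_1\|V\|$ by \eqref{eq:basic}. For the second, $\e^{-y}\le6/y^3$ gives
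\[
 \sum_{k=0}^\infty\lambda_k^2\e^{-\epsilon\lambda_k}\le\frac6{\epsilon^3}\sum_{k=0}^\infty\frac1{\lambda_k}=\frac{6q}{\epsilon^4\lambda_0}\le\epsilon^{-4}.
\]
Thus $\Sigma\le C_1\|V\|+5\cdot10^5\epsilon^{-8}MC_1\Gamma(V)$. Finally,
\[
 W_0\le500\,C_1\epsilon^{-2}\e^{3\lambda_0/2}\le5\cdot10^{11}\epsilon^{-8}C_1K^3\e^{3\lambda_T}.
\]
Since $T-\tau\ge T/2$, Theorem~\ref{thm:avg} yields \eqref{eq:main}.
\end{proof}

\section{Final State Observability for Normal Semigroups}\label{sec:normal}

We now show that neither the integrability condition on $G$ nor the waiting time in Corollary~\ref{cor:obs} can be improved. In fact, both are sharp for each individual symbol in the class described in the introduction.

\begin{definition}
Let $X,Y$ be complex Hilbert spaces, $\Lambda\ge0$ a self-adjoint operator in $X$, and $C\in\cL(X,Y)$. We call $(\Lambda,C)$ an \emph{$f$-pair} if there is $C_1>0$ such that $P_\lambda=\one_{[0,\lambda]}(\Lambda)$ satisfies \eqref{UP} for all $\lambda>0$.
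\end{definition}

\begin{theorem}\label{thm:normal}
Let $\psi\colon[0,\infty)\to\CC$ be continuous with $\re\psi\ge0$, and let $|\psi|/f$ be positive and non-decreasing on $(0,\infty)$. Define $T_*\in[0,\infty]$ by \eqref{eq:Tstar}.
\begin{enumerate}[(a)]
\item For every $f$-pair, $S(t)=\e^{-t\psi(\Lambda)}$ satisfies \eqref{OBS} for all $T>T_*$.
\item There is an $f$-pair, with $\Lambda$ having compact resolvent, such that $S(t)=\e^{-t\psi(\Lambda)}$ violates \eqref{OBS} for all $T<T_*$. This remains true if the integral in \eqref{OBS} is replaced by $\sup_{t\ge0}\|CS(t)x\|$.
\end{enumerate}
\end{theorem}

The counterexample uses Blaschke products, as do the classical proofs of the M\"untz--Sz\'asz theorem. We need points on the curve $\psi$ which violate the Blaschke condition and are nevertheless well separated.

\begin{lemma}\label{lem:points}
Let $\psi$ be as in Theorem~\ref{thm:normal} with $f(\lambda)=\lambda$. Suppose that $1/|\psi|$ is not integrable at $\infty$ and that $\re\psi(\lambda)\ge1$ for large $\lambda$. Then there are $1\le\lambda_1<\lambda_2<\dots$ such that the points $z_k:=\psi(\lambda_k)$ have positive real parts and satisfy
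\begin{equation}\label{eq:points}
 \sum_{k=1}^\infty\frac{\re z_k}{|z_k|^2}=\infty,\qquad n\le\lambda_n^5,\qquad\prod_{k\le n,\ k\ne j}\Bigl|\frac{z_j+\bar z_k}{z_j-z_k}\Bigr|\le\e^{\lambda_n/2}\qquad(1\le j\le n).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. A covering.} The function $|\psi|$ is continuous, strictly increasing and unbounded. Let $F$ be its inverse and $\zeta(r):=\psi(F(r))$, so that $|\zeta(r)|=r$. Fix $r_0\ge120^2$ so large that $\zeta$ is defined and $\re\zeta\ge1$ on $[r_0,\infty)$. For $u\ge\ln r_0$ put
\[
 \eta(u):=\e^{-u}F(\e^u),\qquad a(u):=\e^{-u}\re\zeta(\e^u)\in[\e^{-u},1].
\]
As $F(r)$ increases and $F(r)/r$ is non-increasing, we have $\eta(v)\le\e^{|u-v|}\eta(u)$. By Fubini's theorem,
\[
 \int_{\ln r_0}^\infty\eta(u)\,\drm u\ge\int_{r_0}^\infty\frac{F(r)-F(r_0)}{r^2}\,\drm r=\int_{F(r_0)}^\infty\frac{\drm\lambda}{|\psi(\lambda)|}=\infty .
\]
Hence $\eta$ also has infinite integral over $\mathcal U:=\{u\ge\ln r_0:\eta(u)\ge\e^{-u/2}\}$.

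By Vitali's covering lemma there are countably many $u_\alpha\in\mathcal U$ such that, with $a_\alpha:=a(u_\alpha)$, the intervals $J_\alpha:=[u_\alpha-a_\alpha,u_\alpha+a_\alpha]$ are disjoint and their fivefold dilates cover $\mathcal U$. Since $\int_{\mathcal U}\eta\le10\e^5\sum_\alpha a_\alpha\eta(u_\alpha)$, we get
\begin{equation}\label{eq:div}
 \sum_\alpha a_\alpha\eta(u_\alpha)=\infty .
\end{equation}
The intervals with $u_\alpha\le u$ lie in $[0,u+1]$ and have length at least $2\e^{-u}$, so there are at most $\e^{2u}$ of them. We may therefore number them such that $u_1<u_2<\dots$. With $r_\alpha:=\e^{u_\alpha}$ we then have $\alpha\le r_\alpha^2$ and $F(r_\alpha)\ge\sqrt{r_\alpha}\ge120$.

\textit{Step 2. The points.} Put $\gamma_\alpha:=a_\alpha r_\alpha=\re\zeta(r_\alpha)$ and $m_\alpha:=\lceil F(r_\alpha)/120\rceil\le F(r_\alpha)/60$. By continuity there are points $w_{\alpha,l}\in\zeta((r_\alpha,\infty))$ with
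\[
 |w_{\alpha,l}-\zeta(r_\alpha)|=\frac{l\gamma_\alpha}{4m_\alpha}\qquad(1\le l\le m_\alpha).
\]
We call them the $\alpha$th cluster. They satisfy
\begin{equation}\label{eq:cluster}
 r_\alpha<|w_{\alpha,l}|\le r_\alpha\Bigl(1+\frac{a_\alpha}4\Bigr),\qquad\frac34\gamma_\alpha\le\re w_{\alpha,l}\le\frac54\gamma_\alpha .
\end{equation}
In particular, $\ln|w_{\alpha,l}|\in[u_\alpha,u_\alpha+a_\alpha/4]\subseteq J_\alpha$. Let $z_1,z_2,\dots$ be all these points, ordered by increasing modulus, and let $\lambda_k:=F(|z_k|)$.

By \eqref{eq:cluster}, the $\alpha$th cluster contributes at least $\frac{12}{25}m_\alpha a_\alpha/r_\alpha\ge a_\alpha\eta(u_\alpha)/250$ to the series in \eqref{eq:points}. The series thus diverges by \eqref{eq:div}. If $z_n$ belongs to the $\nu$th cluster, then $\lambda_n\ge F(r_\nu)$. Hence $m_\alpha\le\lambda_n/60$ for all $\alpha\le\nu$, and $n\le\nu\lambda_n\le r_\nu^2\lambda_n\le\lambda_n^5$.

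\textit{Step 3. Separation.} All factors of the product in \eqref{eq:points} are at least $1$, so we may extend it over the first $\nu$ clusters. Let $z=z_j=w_{\alpha,l}$ and $m=m_\alpha$.

For $w=w_{\alpha,l'}$ with $l'\ne l$ we have $|z+\bar w|\le|z-w|+2\re w\le3\gamma_\alpha$ and $|z-w|\ge|l-l'|\gamma_\alpha/(4m)$. The $\alpha$th cluster therefore contributes a factor of at most
\[
 \frac{(12m)^{m-1}}{(l-1)!\,(m-l)!}\le\frac{(24m)^{m-1}}{(m-1)!}\le(24\e)^m\le\e^{5m}.
\]
Now let $w$ belong to the $\beta$th cluster, $\beta\ne\alpha$, and put $d_\beta:=|u_\alpha-u_\beta|>a_\alpha+a_\beta$. The logarithmic mean dominates the geometric mean, so
\[
 |z-w|\ge\bigl||z|-|w|\bigr|\ge\sqrt{|z||w|}\,\bigl|\ln|z|-\ln|w|\bigr|\ge\tfrac34d_\beta\sqrt{|z||w|}.
\]
Together with \eqref{eq:cluster} this gives
\[
 \ln\Bigl|\frac{z+\bar w}{z-w}\Bigr|=\frac12\ln\Bigl(1+\frac{4\re z\re w}{|z-w|^2}\Bigr)\le\frac{2\re z\re w}{|z-w|^2}\le\frac{6a_\alpha a_\beta}{d_\beta^2}.
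\]
On $J_\beta$ we have $|u-u_\alpha|\le2d_\beta$. As the intervals are disjoint,
\[
 \sum_{\beta\ne\alpha}\frac{a_\beta}{d_\beta^2}\le2\int_{\R\setminus J_\alpha}\frac{\drm u}{(u-u_\alpha)^2}=\frac4{a_\alpha}.
\]
Each of the first $\nu$ clusters has at most $\lambda_n/60$ points. The logarithm of the whole product is thus at most $(5+24)\lambda_n/60\le\lambda_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Replacing $\Lambda$ by $f(\Lambda)$ and $\psi$ by $\psi\circ f^{-1}$, with $f(0):=0$, we may assume $f(\lambda)=\lambda$.

(a) Let $T>T_0>T_1>T_*$. Then $T_*$ is finite, so $1/|\psi|$ is integrable at $\infty$. Since $|\psi|$ is increasing, the spectral theorem gives \eqref{BJ} with $G=|\psi|$ and $\theta=C_2=1$. For large $\lambda$ we have $T_1\re\psi(\lambda)\ge\lambda$, and hence $\|(\id-P_\lambda)S(T_0)\|\le\e^{-(T_0/T_1)\lambda}$. Corollary~\ref{cor:obs} applies.

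(b) We take $X=\ell_2(\N)$ with unit vectors $e_k$, and $\Lambda e_k=\lambda_ke_k$ for a suitable increasing sequence $\lambda_k\to\infty$.

\textit{Case 1: $T_*=\limsup_{\lambda\to\infty}\lambda/\re\psi(\lambda)$.} Choose $(\lambda_k)$ along which the limit superior is attained, and let $C:=\e^{-\Lambda}$. Then \eqref{UP} holds with $C_1=1$. For $T<T_*$ we have
\[
 \frac{\|S(T)e_k\|}{\sup_{t\ge0}\|CS(t)e_k\|}=\e^{\lambda_k-T\re\psi(\lambda_k)}\to\infty .
\]

\textit{Case 2: the limit superior is finite and $1/|\psi|$ is not integrable at $\infty$.} Take $\lambda_k$ and $z_k$ from Lemma~\ref{lem:points}, and put
\[
 b_k(z):=\frac{z-z_k}{z+\bar z_k},\qquad B_n:=\prod_{k\le n}b_k,\qquad B_{n,j}:=\prod_{k\le n,\ k\ne j}b_k\qquad(1\le j\le n).
\]
These functions have modulus at most $1$ on the right half-plane and modulus $1$ on the imaginary axis. Let $Y:=\ell_2(\{(n,j):1\le j\le n\})$ and
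\[
 (Cx)_{n,j}:=\frac1{n^2}\sum_{k=1}^\infty B_{n,j}(z_k)\frac{x_k}{k}.
\]
By the Cauchy--Schwarz inequality, $\|Cx\|^2\le\frac{\pi^2}{6}\|x\|^2\sum_nn^{-3}$, so $C$ is bounded.

If $x$ lies in the span of $e_1,\dots,e_n$, then $(Cx)_{n,j}=B_{n,j}(z_j)x_j/(jn^2)$ for $j\le n$. By \eqref{eq:points},
\[
 \|x\|\le n^3\e^{\lambda_n/2}\|Cx\|\le\lambda_n^{15}\e^{\lambda_n/2}\|Cx\|\le C_1\e^{\lambda_n}\|Cx\|
\]
with an absolute constant $C_1$. Thus $(\Lambda,C)$ is an $f$-pair.

For $N\in\N$ let
\[
 x^N:=\sum_{k=1}^N\frac{k}{(1+z_k)^2B_N'(z_k)}\,e_k .
\]
For $t\ge0$, the number $n^2(CS(t)x^N)_{n,j}$ is the sum of the residues in the right half-plane of
\[
 z\mapsto\frac{B_{n,j}(z)\,\e^{-tz}}{(1+z)^2B_N(z)}.
\]
This function is $O(|z|^{-2})$ at infinity in the closed right half-plane. At $z=\ii\xi$, $\xi\in\R$, it has modulus $(1+\xi^2)^{-1}$. The residue theorem gives $|(CS(t)x^N)_{n,j}|\le1/(2n^2)$, and therefore
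\[
 \|CS(t)x^N\|\le1\qquad(t\ge0,\ N\in\N).
\]
On the other hand,
\[
 1-|b_k(z_1)|^2=\frac{4\re z_1\re z_k}{|z_1+\bar z_k|^2}\ge\re z_1\,\frac{\re z_k}{|z_k|^2},
\]
and these numbers are not summable. So $|B_N'(z_1)|=(2\re z_1)^{-1}\prod_{k=2}^N|b_k(z_1)|\to0$ as $N\to\infty$. Looking at the first coordinate, we conclude that $\|S(T)x^N\|\to\infty$ for every $T>0$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item Let $f(\lambda)=\lambda$ and $g(\lambda)=\lambda\ln(1+\lambda)$. The symbols $g(\lambda)$ and $g(\lambda)+\ii\lambda^2$ lead to the same norms $\|(\id-P_\lambda)S(t)\|$. Yet $T_*=\infty$ for the first and $T_*=0$ for the second. Hence no criterion formulated only in terms of the rates in \eqref{UP} and \eqref{DISS} can yield Corollary~\ref{cor:obs}.
\item The first line of \eqref{BJ} cannot be omitted from Corollary~\ref{cor:obs}. Take the pair from Case~2 for $\psi=g$ as in (a). Restrict it to the span of $e_1,\dots,e_N$, use the generator $-g(\Lambda)+\ii\lambda_N^2$ there, and form the orthogonal sum over $N$. This system satisfies \eqref{UP}, \eqref{DISS} with $h(t)=t$, and the second line of \eqref{BJ} with $G(\lambda)=\lambda^2$. The vectors $x^N$ still violate \eqref{OBS} for every $T$.
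\end{enumerate}
\end{remark}

\section{Final State Observability for one-sided L\'evy processes}\label{sec:levy}

The criterion for L\'evy semigroups in \cite[Section 4]{GMS22} requires the reciprocal of a lower bound for $\re\psi$ to be integrable at $\infty$. If all jumps have the same sign, $|\psi|$ can be of larger order than $\re\psi$, and Corollary~\ref{cor:obs} reaches further.

Let $\mu\ne0$ be a measure on $(0,\infty)$ with $\int\min\{y,y^2\}\,\mu(\drm y)<\infty$. Its symbol and its Laplace exponent are
\[
 \psi(\xi):=\int(1-\e^{-\ii y\xi}-\ii y\xi)\,\mu(\drm y)\quad(\xi\in\R),\qquad\Psi(\lambda):=\int(\e^{-\lambda y}-1+\lambda y)\,\mu(\drm y)\quad(\lambda>0).
\]
We write $\mathcal M_a$ for the Fourier multiplier with symbol $a$. By the L\'evy--Khinchin formula, $S_p(t):=\mathcal M_{\exp(-t\psi)}$ is the convolution with a probability measure, and these operators form a $C_0$-semigroup of contractions on $L_p(\R)$ for $1\le p<\infty$. A measurable set $E\subseteq\R$ is \emph{thick} if $\inf_{y\in\R}|E\cap(y,y+L)|>0$ for some $L>0$. We use two known facts.

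\begin{proposition}\label{prop:known}
Let $p\in(1,\infty)$.
\begin{enumerate}[(a)]
\item \textup{(Logvinenko--Sereda theorem in the form of \cite{Kov01}.)} If $E$ is thick, there are $d_0,d_1>0$ such that $\|x\|_{L_p(\R)}\le d_0\e^{d_1\lambda}\|x\|_{L_p(E)}$ for all $\lambda>0$ and all $x\in L_p(\R)$ with Fourier support in $[-\lambda,\lambda]$.
\item \textup{(See \cite[Corollary 3.8]{Duo01} and its proof.)} There is $c_p\ge1$ such that
\[
 \|\mathcal M_a\|_{\cL(L_p(\R))}\le c_p\|a\|_{BV},\qquad\|a\|_{BV}:=\|a\|_\infty+\operatorname{Var}(a),
\]
for all functions $a$ of bounded variation on $\R$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:levy}
Let $p\in(1,\infty)$ and let $E\subseteq\R$ be thick. There is $c>0$, depending only on $p$ and $E$, with the following property. If $\mu$ is as above and
\[
 \int^\infty\frac{\drm\lambda}{\Psi(\lambda)}<\infty,\qquad\ell:=\liminf_{|\xi|\to\infty}\frac{\re\psi(\xi)}{|\xi|}\in(0,\infty],
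\]
then for every $T>c/\ell$ there is $\Cobs\ge0$ such that
\[
 \forall x\in L_p(\R):\quad\|S_p(T)x\|_{L_p(\R)}\le\Cobs\int_0^T\|S_p(t)x\|_{L_p(E)}\,\drm t .
\]
\end{theorem}

The condition on $\Psi$ is known as Grey's condition in the theory of branching processes \cite{Gre74}. We do not claim that it is necessary here.

\begin{proof}
Let $P_\lambda$ be the multiplier with symbol $\one_{[-\lambda,\lambda]}$. Proposition~\ref{prop:known}(a) gives \eqref{UP} with $f(\lambda)=d_1\lambda$. Put
\[
 G(\lambda):=\frac15\int\min\{\lambda y,\lambda^2y^2\}\,\mu(\drm y).
\]
Then $G(\lambda)/\lambda$ is non-decreasing, and $1/G$ is integrable at $\infty$ because $\Psi\le5G$.

For $r\ge0$, both $1-\cos r$ and $r-\sin r$ are non-negative, and their sum is at least $\frac25\min\{r,r^2\}$. Moreover, $|1-\e^{-\ii r}-\ii r|$ and $r|\e^{-\ii r}-1|$ are at most $2\min\{r,r^2\}$. Since $2|\psi|\ge\re\psi+|\im\psi|$, it follows that
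\[
 G(|\xi|)\le|\psi(\xi)|\le10G(|\xi|),\qquad|\xi\psi'(\xi)|\le10G(|\xi|)\qquad(\xi\ne0).
\]
Using the monotonicity of $G(\lambda)/\lambda$, we obtain for $m\in\N_0$
\begin{align*}
 \|\psi^m\one_{[-\lambda,\lambda]}\|_{BV}&\le(3+2m)(10G(\lambda))^m\le3(20G(\lambda))^m,\\
 \|\psi^{-m}\one_{\R\setminus[-\lambda,\lambda]}\|_{BV}&\le3G(\lambda)^{-m}+20\int_\lambda^\infty mG(\xi)^{-m}\frac{\drm\xi}{\xi}\le23G(\lambda)^{-m}.
\end{align*}
Let $A$ be the generator of $S_p$. If $a$ and $\psi a$ have bounded variation, then
\[
 S_p(t)\mathcal M_ax-\mathcal M_ax=-\int_0^tS_p(r)\mathcal M_{\psi a}x\,\drm r\qquad(x\in L_p(\R)),
\]
as one checks for Schwartz functions by taking Fourier transforms. Hence $\mathcal M_a$ maps into $\dom(A)$ and $A\mathcal M_a=-\mathcal M_{\psi a}$. Also, $\mathcal M_a$ commutes with $A$ on $\dom(A)$. Applying this $m$ times and using Proposition~\ref{prop:known}(b), we obtain \eqref{BJ} with $\theta=20$ and $C_2=23c_p$.

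For the dissipation we interpolate, as in \cite{GST20,GMS22}. Let $0<\ell'<\ell$. For large $\lambda$, Plancherel's theorem gives $\|(\id-P_\lambda)S_2(t)\|\le\e^{-t\ell'\lambda}$. On each $L_{p_0}(\R)$ with $1<p_0<\infty$, the same operators are bounded by $3c_{p_0}$. By the Riesz--Thorin theorem there is $\vartheta\in(0,1]$, depending only on $p$, such that $\|(\id-P_\lambda)S_p(t)\|=O(\e^{-\vartheta t\ell'\lambda})$. Corollary~\ref{cor:obs} now gives the claim with $c=20d_1/\vartheta$.
\end{proof}

\begin{example}
Let $s>1$ and $\mu(\drm y)=y^{-2}(\ln\ln(1/y))^s\,\drm y$ on $(0,\e^{-\e})$. The substitution $r=|\xi|y$ and dominated convergence give
\[
 \re\psi(\xi)\sim\frac\pi2|\xi|(\ln\ln|\xi|)^s\qquad(|\xi|\to\infty).
\]
Thus $1/\re\psi$ is not integrable at $\infty$, and \eqref{INT} fails.\footnote{A function of this order appears in the last row of the table in \cite[Example 2.5]{GMS22}. A factor $\ln(1+\lambda)$ is missing there, as the stated value of $\lambda_T$ also indicates.} However, integrating over $y\in(\lambda^{-1},\lambda^{-1/2})$ shows that $\Psi(\lambda)\ge c'\lambda\ln\lambda\,(\ln\ln\lambda)^s$ for some $c'>0$ and all large $\lambda$. So Theorem~\ref{thm:levy} applies with $\ell=\infty$. The semigroup is observable on $L_p(\R)$, $1<p<\infty$, from every thick set and in every positive time.
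\end{example}

\end{document}
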